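\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Error Bounds for High-Dimensional
Multivariate Time Series With Spatial Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

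\begin{document}
\maketitle

\begin{abstract}
When the components of a sparse Gaussian vector autoregression have
locations, estimation can be confined to the radius within which they
interact. Schweinberger, Babkin, and Ensor stated two error bounds for
this approach, one for a known radius and one for an estimated radius.
Both rest on a restricted eigenvalue theorem and a deviation inequality
for dependent data. We give a self-contained argument based on Gaussian
moment generating functions and a union bound over integer vectors. It
needs no covering net, no Hanson--Wright inequality, and no uniform
control of sparse eigenvalues. The first bound is proved in full, with
better constants. The second involves a margin $\delta$. For every
process, we prove it for all sufficiently small $\delta$, again with
better constants. For arbitrary $\delta$ we show that it is false as
stated, and we prove it with an added omitted-variable term.
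\end{abstract}

\section{Introduction}

Monitoring networks and economic panels often record so many time series
that a vector autoregression has more coefficients than there are time
points. The usual remedy is an $\ell_1$-penalty
\citep[e.g.,][]{BuGe11}. Its analysis is short once the Gram matrix
satisfies a restricted eigenvalue condition and the score satisfies a
deviation condition \citep{BiRiTs09}. The work lies in verifying these
conditions for dependent data. \citet{LoWa12} and \citet{BaMi15} did so
by concentrating a quadratic form in one direction, passing to all sparse
vectors with a net, and passing from sparse to arbitrary vectors with a
convex hull argument. \citet{WoLiTe20} extended this theory to mixing
processes, and nets on sparse spheres remain in use in recent work
\citep{MaWa26}. \citet{MeBa16} used generic chaining. The entrywise
argument of \citet{KoCa15} is more direct, but needs a sample size
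quadratic in the sparsity.

We consider the two-step method of \citet{ScBaEn17}, henceforth SBE. It
estimates the largest distance $\rho$ spanned by a non-zero coefficient
and then fits only the coefficients within that distance. SBE bound the
$\ell_2$-error for known $\rho$ (their Theorem~1) and for unknown $\rho$
(their Theorem~2). Their proofs use six lemmas, together with three
propositions and a concentration inequality of \citet{BaMi15}.

We replace this chain, including the imported results, by three short
lemmas. Two observations make this possible. The first concerns Maurey's
sampling argument, which \citet{Ol13} and \citet{LeMe17} used to extend a
lower bound from all sparse vectors to all vectors. The sampled vectors
point in finitely many directions, and these are known before the data
are seen. A union bound therefore suffices, and the step that controls
all sparse vectors can be dropped. The second is that every radius
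admits at least $\sqrt{p}$ of the $p$ coefficients, because each series
is at distance zero from itself. One event therefore serves both steps of
the method and all radii, random or not.

This proves Theorem~1 of SBE in full. Their Theorem~2 has a margin
$\delta$, which is meant to be small but is allowed to be any positive
number. We prove that theorem whenever $\delta$ is smaller than the gap
between $\rho$ and the next largest edge length. We do not prove it as
stated for all $\delta$, because in that generality it is false. We give
a counterexample, and a corrected bound that holds for all $\delta$ under
the original hypotheses and with the original probability.

Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the
method. Section~\ref{sec:theory} states the results and compares them
with earlier work, and Section~\ref{sec:discussion} concludes. All proofs
are in Appendix~\ref{sec:proofs}. Statement numbers in cited papers refer
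to their arXiv versions.

\section{Vector autoregressive processes with spatial structure}
\label{sec:model}

Let $X(t)\in\R^k$ satisfy
\[
X(t)=\sum_{l=1}^{L}A_l\,X(t-l)+e(t),\qquad t\in\mathbb{Z},
\]
with independent $N(0,\Sigma)$ errors $e(t)$ and $\Sigma$ positive
definite. The process is assumed to be stable: the matrix
$\cA(z)=I-\sum_l A_lz^l$ is invertible for $|z|\le1$. We take the
stationary solution. It is a centered Gaussian process, $X(t)$ is a
function of the errors up to time $t$, and its spectral density is
$f/(2\pi)$, where
\[
f(\omega)=\cA(z)^{-1}\,\Sigma\,\bigl(\cA(z)^{-1}\bigr)^{*},
\qquad z=\exp(-\mathrm{i}\omega)
\]
\citep[e.g.,][Chapter~11]{BrDa91}. SBE take $\Sigma$ to be diagonal,
which our proofs do not require.

\subsection{Spatial structure}

Each component, or node, has a position in a Euclidean space. The
\emph{length} of the coefficient $(A_l)_{ij}$ is the distance between
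nodes $i$ and $j$, and a non-zero coefficient is an \emph{edge} into $i$.
Let $\rho_i$ be the length of the longest edge into $i$, with
$\rho_i=-\infty$ if there is none. The \emph{radius} of the process is
$\rho=\max_i\rho_i$. As in SBE, we assume $\rho>0$, so that $k\ge2$ and
there is at least one edge.

\subsection{Measures of stability}

Following \citet{BaMi15}, let $\mu_{\min}$ and $\mu_{\max}$ be the
smallest and largest eigenvalue of $\cA(z)^*\cA(z)$ over $|z|=1$. Write
$\Lambda_{\min}$ and $\Lambda_{\max}$ for extreme eigenvalues, and put
\[
\sigma^2=\Lambda_{\max}(\Sigma),\qquad
\alpha=\frac{\Lambda_{\min}(\Sigma)}{2\,\mu_{\max}},\qquad
V=\frac{\sigma^2}{\mu_{\min}},\qquad
\kappa=\frac{V}{\alpha}\ge2 .
\]
Then $2\alpha I\preceq f(\omega)\preceq VI$ for all $\omega$.

\section{Two-step $\ell_1$-penalized least squares}
\label{sec:method}

The data are $X(1-L),\dots,X(N)$. Let $n=kL$ and $p=k^2L$, and let $\cX$
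be the $N\times n$ matrix with rows $(X(t-1)^\top,\dots,X(t-L)^\top)$,
$t=1,\dots,N$. For node $i$ the model reads
\[
\cY_i=\cX\bs_i+\varepsilon_i ,
\]
where $\cY_i=(X_i(t))_{t=1}^N$, $\varepsilon_i=(e_i(t))_{t=1}^N$, and
$\bs_i\in\R^n$ is row $i$ of $(A_1,\dots,A_L)$. For $0\le r\le\infty$ and
$\lambda>0$, an \emph{$(r,\lambda)$-fit} of node $i$ is any minimizer of
\begin{equation}\label{eq:fit}
\frac1N\norm{\cY_i-\cX b}_2^2+\lambda\norm{b}_1
\end{equation}
over the vectors $b\in\R^n$ whose coefficients of length greater than $r$
vanish. Our results hold for every choice of minimizers.

\subsection{Step 1}

Form a sample $\cS$ by including the nodes independently, node $i$ with
probability $\theta_i$. Compute an $(\infty,\lambda_1)$-fit of each node
in $\cS$. Let $\hr$ be the greatest length of a non-zero fitted
coefficient, or $0$ if there is none. If $\rho$ is known, skip this step
and put $\hr=\rho$.

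\subsection{Step 2}

Compute a $(\hr,\lambda_2)$-fit $\hb_i$ of every node $i$. The estimator
of $\bs=(\bs_1,\dots,\bs_k)\in\R^p$ is $\hb=(\hb_1,\dots,\hb_k)$.

\section{Theoretical properties}
\label{sec:theory}

\emph{Notation.} Let $s_i$ be the number of non-zero entries of $\bs_i$,
let $s=\sum_is_i$, and let $\bs_{\min}$ be the smallest absolute value of
a non-zero entry of $\bs$. For an interval $J$, the subvector $\beta_J$
consists of the coefficients with length in $J$. The number of
coefficients with length in $[0,r]$ is $p(0,r)$. For $0\le\delta\le\rho$,
let $\cS(\delta)=\{i:\rho_i\ge\rho-\delta\}$. Fix any
$Q\ge4\sigma\sqrt V$, and put
\[
c_0=1600\,L\,\kappa,\qquad c_1=\frac{1}{24L},\qquad c_2=1,\qquad
\lambda_0=4\,Q\sqrt{\frac{\log n}{N}} .
\]
The $n$ coefficients $(A_l)_{ii}$ have length zero, and $k\ge2$. Hence
\begin{equation}\label{eq:count}
n\le p(0,r)\le p\quad\text{for all }r\ge0,
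\qquad\qquad 2n\le p\le n^2 .
\end{equation}

For $N\ge c_0\,s\log p$, the two theorems of SBE assert the following.
\begin{itemize}
\item[(I)] If $\rho$ is known and
$\lambda_2\ge4Q\sqrt{\log p(0,\rho)/N}$, then
$\norm{\hb-\bs}_2\le16\sqrt s\,\lambda_2/\alpha$ with probability at
least $1-2\exp(-c_1N)-6\,p(0,\rho)^{-c_2}$.
\item[(II)] If $\rho$ is estimated, $0<\delta\le\rho$, $0<\theta_i<1$,
and
\[
\lambda_1\ge4Q\sqrt{\frac{\log p}{N}},\qquad
\lambda_2\ge4Q\sqrt{\frac{\log p(0,\rho-\delta)}{N}},\qquad
\bs_{\min}\ge\frac{32\sqrt s\,\lambda_1}{\alpha},
\]
then
\begin{equation}\label{eq:claim}
\norm{\hb_{[0,\rho-\delta]}-\bs_{[0,\rho-\delta]}}_2
\le\frac{16\sqrt s\,\lambda_2}{\alpha}
\end{equation}
with probability at least
\begin{equation}\label{eq:claimprob}
1-4\exp(-c_1N)-12\,p(0,\rho-\delta)^{-c_2}
-\exp\Bigl(-\sum_{i\in\cS(\delta)}\theta_i\Bigr).
\end{equation}
\end{itemize}
By \eqref{eq:count}, every penalty allowed in (I) or (II) is at least
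$\lambda_0$. That is all we shall ask of the penalties. The restricted
eigenvalue and deviation conditions are not assumed here; they are proved
in Lemma~\ref{lem:event}. We treat a known radius first.

\begin{theorem}\label{thm:known}
Let $N\ge c_0\,s\log p$ and $\lambda_2\ge\lambda_0$, and let $\rho$ be
known. With probability at least $1-2\exp(-c_1N)-2/p$,
\[
\norm{\hb-\bs}_2\le\frac{4\sqrt s\,\lambda_2}{\alpha}.
\]
In particular, \textup{(I)} holds.
\end{theorem}

\begin{remark}
\emph{Comparison in terms of constants.}
SBE leave $\alpha$, $Q$, $c_0$, $c_1$, and $c_2$ unspecified, and their
proofs inherit them from \citet{BaMi15}. Our $\alpha$ is the curvature in
Proposition~4.2 of that paper. The function $Q$ used there is a
sufficiently large multiple of $\sigma^2(1+(1+\mu_{\max})/\mu_{\min})$.
Any multiplier of at least $2$ meets our condition, because
$1+1/\mu_{\min}\ge2/\sqrt{\mu_{\min}}$. The inherited $c_0$ and $c_1$
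depend on the process: for $L=1$ they are of order $\kappa^2$ and
$\kappa^{-2}$, whereas ours are of order $\kappa$ and $1$.
\end{remark}

\begin{remark}
\emph{Comparison in terms of proofs.}
The ingredients of our proof are known. The covariance bound
\eqref{eq:cov} is Proposition~2.3 of \citet{BaMi15}. A one-sided Gaussian
Laplace transform, as in Lemma~\ref{lem:direction}, was used for vector
autoregressions by \citet{Zi22}, who follows it with a net. Martingale
bounds for the score appear in \citet{NaRi11}, \citet{GaMa19}, and
\citet{CiMaPo20}. Lemma~\ref{lem:fit} is the standard lasso argument
\citep{BiRiTs09}, and the passage from a minimum signal strength to a
lower bound on $\hr$ is that of SBE.

The closest precedents are Lemma~5.1 of \citet{Ol13} and Lemma~2.7 of
\citet{LeMe17}; the calculation \eqref{eq:maurey} is theirs. Both lemmas
assume a lower bound on \emph{all} sparse vectors, which those papers
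obtain for independent observations by PAC-Bayesian and
Vapnik--Chervonenkis arguments, respectively. We instead count the
possible values of Maurey's average, as is customary in entropy estimates
\citep[e.g.,][]{RuVe08}. A tail bound in one fixed direction is then
enough. The only upper bound on the Gram matrix needed for
Theorems~\ref{thm:known} and~\ref{thm:unknown} concerns its diagonal. The
same bound controls the score, so the polarization and cross-spectral
estimates of \citet{BaMi15} are not needed either.
\end{remark}

\begin{remark}
\emph{Counting coefficients.}
We include the own lags $(A_l)_{ii}$ in $p(0,r)$, in line with the
estimators (1)--(3) of SBE and the definition in their Section~4. The
formula in their Remark~3 skips them. Statement (I) also holds if own
lags are removed from both the model and the count. To see this, apply
\eqref{eq:score} with $\eta=Q\sqrt{\log p(0,\rho)/N}$ to the $p(0,\rho)$
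free coefficients only. No other coordinates of the score enter the proof
of Lemma~\ref{lem:fit}, and the term $2/p$ becomes $2\,p(0,\rho)^{-3}$.
\end{remark}

The next result allows the radius to be estimated.

\begin{theorem}\label{thm:unknown}
Let $N\ge c_0\,s\log p$, let $\lambda_1,\lambda_2\ge\lambda_0$, and let
$\bs_{\min}>4\sqrt s\,\lambda_1/\alpha$. Fix $0\le\delta\le\rho$. With
probability at least
\begin{equation}\label{eq:prob}
1-2\exp(-c_1N)-\frac2p-\exp\Bigl(-\sum_{i\in\cS(\delta)}\theta_i\Bigr),
\end{equation}
both of the following hold.
\begin{itemize}
\item[\textup{(a)}] $\hr\ge\rho-\delta$, and
$\norm{\hb_i-\bs_i}_2\le4\sqrt{s_i}\,\lambda_2/\alpha$ for every node $i$
with $\rho_i\le\hr$.
\item[\textup{(b)}] If $\cS(\delta)=\cS(0)$, then
$\norm{\hb-\bs}_2\le4\sqrt s\,\lambda_2/\alpha$.
\end{itemize}
In particular, \textup{(II)} holds whenever $\cS(\delta)=\cS(0)$.
\end{theorem}

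\begin{remark}
\emph{The margin.}
We have $\cS(\delta)=\cS(0)$ if no edge has length in
$[\rho-\delta,\rho)$. There are finitely many edges, so every process
satisfies (II) for all sufficiently small $\delta>0$. Part (b) bounds the
whole vector, however much $\hr$ exceeds $\rho$. Applied with margin
zero, it also shows that (II) holds for \emph{every} $\delta$ once
$\cS(\delta)$ is replaced by $\cS(0)$ in \eqref{eq:claimprob}.
\end{remark}

Without some such change, (II) fails.

\begin{proposition}\label{prop:counter}
Fix $0<\delta<1/2$. For every $k\ge3$ there is a stable first-order
process with $\rho=1$, $\Sigma=I$, and
$1/4\le\mu_{\min}\le\mu_{\max}\le9/4$ that has the following property.
Let $\theta_i=1/\sqrt k$ for all $i$, give $\alpha,Q,c_0,c_1,c_2$ any
positive values, and let $\lambda_1,\lambda_2\to0$ as $N\to\infty$,
subject to their lower bounds in \textup{(II)}. Then the hypotheses of
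\textup{(II)} hold for large $N$, and \eqref{eq:claimprob} tends to
\[
1-12\,(k^2-2)^{-c_2}-\exp\bigl(-(k-1)/\sqrt k\,\bigr),
\]
but the probability of \eqref{eq:claim} has upper limit at most
$2/\sqrt k$.
\end{proposition}

For large $k$ the asserted probability is near $1$ and the true
probability is near $0$, whatever the constant $c_2>0$.

\begin{remark}
\emph{Omitted variables.}
The proof of (II) in SBE identifies $\hb_{[0,\rho-\delta]}$ with a fit of
radius $\rho-\delta$, although $\hb$ is fitted with radius $\hr$. Their
Lemma~2 then treats the score at $\bs_{[0,\rho-\delta]}$ as centered,
which it need not be when an omitted predictor is correlated with a
retained one. These steps are used for every $\delta>0$, so a different
argument is needed even for small $\delta$.
\end{remark}

Adding a term for the omitted coefficients repairs (II) for all margins.

\begin{theorem}\label{thm:general}
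Under the hypotheses of Theorem~\ref{thm:unknown}, with probability at
least \eqref{eq:prob} minus $\exp(-c_1N)$, and hence at least
\eqref{eq:claimprob}, we have $\hr\ge\rho-\delta$ and
\[
\norm{\hb-\bs}_2\le\frac{16\sqrt s\,\lambda_2}{\alpha}
+10\,L^{3/2}\kappa\,\norm{\bs_{(\hr,\infty)}}_2 .
\]
\end{theorem}

The last norm is then at most $\norm{\bs_{(\rho-\delta,\rho]}}_2$, and it
vanishes if $\hr\ge\rho$.

\section{Discussion}
\label{sec:discussion}

The error of a node is controlled as soon as the fitted radius covers its
longest edge. Overestimating the radius costs nothing in the bounds
above. Underestimating it can bias even the shortest coefficients, by an
amount that does not vanish as $N$ grows. This supports the advice of SBE
to sample nodes with long edges, and it shows that edges of nearly
maximal length are not always enough.

By \eqref{eq:count}, replacing $\log p$ by $\log p(0,\rho)$ changes these
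error bounds by a factor of at most $\sqrt2$. This is a statement about
the bounds only. It does not limit the gains in accuracy or computing
time that a spatial restriction may bring in practice.

\appendix

\section{Proofs}
\label{sec:proofs}

Appendices~\ref{app:known} and~\ref{app:unknown} contain the complete
proofs of Theorems~\ref{thm:known} and~\ref{thm:unknown}.
Appendices~\ref{app:counter} and~\ref{app:general} deal with the failure
of (II) for general margins and its repair.

\subsection{Proof of Theorem~\ref{thm:known}}
\label{app:known}

Write $G=\cX^\top\cX/N$ for the Gram matrix and
$w_i=\cX^\top\varepsilon_i/N$ for the score of node $i$. Let $x$ be the
vector that stacks $X(1-L),\dots,X(N-1)$. The variance of
$\sum_ta_t^\top X(t)$ is $(2\pi)^{-1}\int_{-\pi}^{\pi}g^*fg\,d\omega$,
where $g(\omega)=\sum_ta_t\exp(-\mathrm{i}t\omega)$. Since
$2\alpha I\preceq f\preceq VI$, Parseval's identity gives
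\begin{equation}\label{eq:cov}
2\alpha I\preceq\Cov(x)\preceq VI .
\end{equation}

\begin{lemma}\label{lem:direction}
For each fixed $j$ and each fixed $b\in\R^n$, the events $G_{jj}>2V$ and
$b^\top Gb<\alpha\norm{b}_2^2$ each have probability at most
$\exp(-2c_1N)$.
\end{lemma}

\begin{proof}
If $Y\sim N(0,C)$ in $\R^N$ and $I-hC\succ0$, then
$\E\exp(h\norm{Y}_2^2/2)=\det(I-hC)^{-1/2}$. When $C\preceq\nu I$,
Markov's inequality with $h=1/(2\nu)$ gives
\begin{equation}\label{eq:upper}
\Prob\bigl(\norm{Y}_2^2>2\nu N\bigr)\le\exp(-N/2)\,2^{N/2}
\le\exp(-N/8)\le\exp(-2c_1N).
\end{equation}
Each column of $\cX$ is a subvector of $x$, so the first claim follows
with $\nu=V$.

For the second, assume $\norm{b}_2=1$ and write $Y=\cX b=Tx$. Row $t$ of
$T$ carries $b$ in the positions of $X(t-1),\dots,X(t-L)$ and zeros
elsewhere, so $\tr(TT^\top)=N$. Each position is used by at most $L$
rows, so $\norm{Ty}_2^2\le L\norm{y}_2^2$ for all $y$ by Cauchy--Schwarz.
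Thus the eigenvalues $\xi_1,\dots,\xi_N$ of $TT^\top/L$ lie in $[0,1]$
and sum to $N/L$. Take $h=-1/(2\alpha L)$. We have
$C\succeq2\alpha TT^\top$ by \eqref{eq:cov}, and $1+\xi\ge2^\xi$ on
$[0,1]$. Hence $\det(I-hC)\ge\prod_t(1+\xi_t)\ge2^{N/L}$, and Markov's
inequality gives
\[
\Prob\bigl(\norm{Y}_2^2<\alpha N\bigr)
\le\exp\Bigl(\frac{N}{4L}\Bigr)\,2^{-N/(2L)}
\le\exp\Bigl(-\frac{N}{12L}\Bigr)=\exp(-2c_1N).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:event}
Let $N\ge c_0\,s\log p$, and put $m=\lfloor c_1N/\log p\rfloor$ and
$\tau=2V/m$. Then $s\tau\le\alpha/32$. Moreover, on an event $\cE$ of
probability at least $1-2\exp(-c_1N)-2/p$,
\begin{equation}\label{eq:event}
b^\top Gb\ge\alpha\norm{b}_2^2-\tau\norm{b}_1^2
\quad\text{for all }b\in\R^n,
\qquad\qquad
\max_i\norm{w_i}_\infty\le\frac{\lambda_0}{4}.
\end{equation}
\end{lemma}

\begin{proof}
We have $m\ge c_0c_1s-1\ge64\,\kappa s$, which gives $s\tau\le\alpha/32$.

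Let $\cD$ be the set of all sums of $m$ signed standard basis vectors of
$\R^n$, with repetitions allowed. Both $n$ and $|\cD|$ are at most
$(2n)^m\le p^m\le\exp(c_1N)$. By Lemma~\ref{lem:direction} and a union
bound, with probability at least $1-2\exp(-c_1N)$,
\begin{equation}\label{eq:finite}
G_{jj}\le2V\quad\text{for all }j,\qquad\qquad
z^\top Gz\ge\alpha\norm{z}_2^2\quad\text{for all }z\in\cD .
\end{equation}

Fix a realization of $G$ that satisfies \eqref{eq:finite}, and let
$\norm{b}_1=1$. Draw $m$ independent vectors, each equal to
$\operatorname{sign}(b_j)$ times the $j$-th basis vector with probability
$|b_j|$, and let $U$ be their average. Then $\E U=b$ and $mU\in\cD$.
Taking expectations over $U$ alone,
\begin{equation}\label{eq:maurey}
\alpha\norm{b}_2^2\le\alpha\,\E\norm{U}_2^2\le\E\,U^\top GU
=\Bigl(1-\frac1m\Bigr)b^\top Gb+\frac1m\sum_j|b_j|\,G_{jj}
\le b^\top Gb+\tau .
\end{equation}
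By homogeneity, this is the first inequality in \eqref{eq:event}.

Now fix $i$ and $j$. Given the errors before time $t$, the product
$\cX_{tj}\,e_i(t)$ is centered Gaussian with variance at most
$\sigma^2\cX_{tj}^2$. Successive conditioning therefore gives
\[
\E\exp\bigl(Nh\,w_{ij}-Nh^2\sigma^2G_{jj}/2\bigr)\le1
\qquad\text{for all }h\in\R .
\]
For $\eta>0$, Markov's inequality with $h=\pm\eta/(2\sigma^2V)$ yields
\begin{equation}\label{eq:score}
\Prob\bigl(|w_{ij}|>\eta,\ G_{jj}\le2V\bigr)
\le2\exp\Bigl(-\frac{N\eta^2}{4\sigma^2V}\Bigr).
\end{equation}
For $\eta=\lambda_0/4$ the right-hand side is at most
$2n^{-4}\le2p^{-2}$. There are $p$ pairs $(i,j)$, so the probability that
\eqref{eq:finite} holds and the second inequality in \eqref{eq:event}
fails is at most $2/p$.
\end{proof}

\begin{lemma}\label{lem:fit}
On $\cE$, for all nodes $i$, all radii $r\ge\rho_i$, and all
$\lambda\ge\lambda_0$, every $(r,\lambda)$-fit of node $i$ lies within
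$\ell_2$-distance $4\sqrt{s_i}\,\lambda/\alpha$ of $\bs_i$.
\end{lemma}

\begin{proof}
Write the fit as $\bs_i+v$. Since $r\ge\rho_i$, the vector $\bs_i$ is
feasible. Comparing the two values of \eqref{eq:fit} gives
\[
v^\top Gv\le2\,w_i^\top v
+\lambda\bigl(\norm{\bs_i}_1-\norm{\bs_i+v}_1\bigr).
\]
The first term on the right is at most $\lambda\norm{v}_1/2$. If $K$ is
the support of $\bs_i$, the difference of norms is at most
$\norm{v_K}_1-\norm{v_{K^c}}_1\le2\sqrt{s_i}\,\norm{v}_2-\norm{v}_1$.
Therefore
\begin{equation}\label{eq:basic}
v^\top Gv+\frac\lambda2\norm{v}_1\le2\lambda\sqrt{s_i}\,\norm{v}_2 .
\end{equation}
In particular $\norm{v}_1\le4\sqrt{s_i}\,\norm{v}_2$, so
\eqref{eq:event} and \eqref{eq:basic} give
\[
\frac\alpha2\norm{v}_2^2\le(\alpha-16s_i\tau)\norm{v}_2^2
\le v^\top Gv\le2\lambda\sqrt{s_i}\,\norm{v}_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
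On $\cE$, apply Lemma~\ref{lem:fit} with $r=\rho$ and
$\lambda=\lambda_2$, square, and sum over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}
\label{app:unknown}

\begin{proof}
The sample misses $\cS(\delta)$ with probability
$\prod_{i\in\cS(\delta)}(1-\theta_i)
\le\exp(-\sum_{i\in\cS(\delta)}\theta_i)$. So, with probability at least
\eqref{eq:prob}, the event $\cE$ occurs and some node $i_0\in\cS(\delta)$
is sampled. By Lemma~\ref{lem:fit} with $r=\infty$, the Step~1 fit of
$i_0$ has error at most $4\sqrt s\,\lambda_1/\alpha<\bs_{\min}$. It
therefore retains every edge into $i_0$, and
$\hr\ge\rho_{i_0}\ge\rho-\delta$. Lemma~\ref{lem:fit} holds for all radii
at once, so we may take $r=\hr$, which proves (a). If
$\cS(\delta)=\cS(0)$, then $\rho_{i_0}=\rho$ and (a) covers every node.
Squaring and summing proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
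\label{app:counter}

\begin{proof}
Place nodes $1$ and $2$ at distance $1$ in $\R^3$. The points at distance
$1-\delta$ from both form a circle. Place the other nodes on an arc of
this circle with diameter less than $1-\delta$. Then $\{1,2\}$ is the
only pair at distance greater than $1-\delta$. With $a=1/(2\sqrt k)$ and
$\Sigma=I$, let
\[
X_i(t)=a\,X_2(t-1)+e_i(t),\qquad i=1,\dots,k .
\]
The transition matrix has operator norm $1/2$, which gives stability and
the bounds on $\mu_{\min}$ and $\mu_{\max}$. We have $\rho=1$, $s=k$,
$\bs_{\min}=a$, and $p(0,1-\delta)=k^2-2$, and $\cS(\delta)$ consists of
all nodes except node $2$. So the hypotheses of (II) hold for large $N$,
and \eqref{eq:claimprob} has the stated limit.

Suppose that neither node $1$ nor node $2$ is sampled and that
\eqref{eq:claim} holds. Step~1 then fits no coefficient of length $1$.
Hence $\hr<1$, and the second coordinate of $\hb_1$ is zero. The other
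coordinates of $\bs_1$ vanish and have length at most $1-\delta$, so
\eqref{eq:claim} implies $\norm{\hb_1}_2\le16\sqrt k\,\lambda_2/\alpha$.
The first coordinate has length zero and is unconstrained. Optimality in
that coordinate gives $|(G(\bs_1-\hb_1)+w_1)_1|\le\lambda_2/2$, and thus
\begin{equation}\label{eq:kkt}
|a\,G_{12}+w_{11}|
\le\lambda_2\Bigl(\frac12+\frac{16\sqrt k}{\alpha}
\norm{G}_{\mathrm{op}}\Bigr).
\end{equation}
As $N\to\infty$, the ergodic theorem gives $G\to\Cov(X(0))$ and
$w_{11}\to0$ almost surely. The right-hand side of \eqref{eq:kkt} tends
to $0$, while the left-hand side tends to
\[
a\,\Cov\bigl(X_1(0),X_2(0)\bigr)=\frac{a^3}{1-a^2}>0 .
\]
So the probability of \eqref{eq:kkt} tends to $0$. The probability that
node $1$ or node $2$ is sampled is at most $2/\sqrt k$, and the claim
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

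\begin{proof}
Call $u\in\R^n$ a \emph{tail} if it is obtained from some $\bs_i$ by
setting all coefficients up to some length to zero. There are at most
$s\le p\le\exp(c_1N)$ non-zero tails. By \eqref{eq:cov} and the bound on
$T$ in the proof of Lemma~\ref{lem:direction},
$\Cov(\cX u)\preceq LV\norm{u}_2^2\,I$. So \eqref{eq:upper} shows that,
outside an event of probability at most $\exp(-c_1N)$,
\begin{equation}\label{eq:tails}
u^\top Gu\le2LV\norm{u}_2^2\qquad\text{for all tails }u .
\end{equation}
Assume that \eqref{eq:tails} holds, along with the event used in the
proof of Theorem~\ref{thm:unknown}. Then $\cE$ occurs and
$\hr\ge\rho-\delta$.

Fix $i$ and let $u$ be the tail of $\bs_i$ beyond $\hr$. Put
$B=u^\top Gu$ and $v=\hb_i-(\bs_i-u)$. Comparing $\hb_i$ with the
feasible vector $\bs_i-u$, as in the derivation of \eqref{eq:basic},
gives
\[
(v-u)^\top G(v-u)+\frac{\lambda_2}{2}\norm{v}_1
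\le B+2\lambda_2\sqrt{s_i}\,\norm{v}_2 .
\]
Since $v^\top Gv\le2(v-u)^\top G(v-u)+2B$, and
$(y+z)^2\le3y^2+\frac32z^2$ for real $y$ and $z$, it follows that
\[
v^\top Gv\le4B+4\lambda_2\sqrt{s_i}\,\norm{v}_2,\qquad
\norm{v}_1^2\le\frac{12B^2}{\lambda_2^2}+24\,s_i\norm{v}_2^2 .
\]
Substituting in \eqref{eq:event} and using $s\tau\le\alpha/32$,
\begin{equation}\label{eq:bias}
\frac\alpha4\norm{v}_2^2\le4\lambda_2\sqrt{s_i}\,\norm{v}_2
+\Bigl(4+\frac{12\,\tau B}{\lambda_2^2}\Bigr)B .
\end{equation}

To bound the factor in parentheses, note that $m\ge c_1N/(2\log p)$ and
$p\le n^2$ give
\[
\tau\le\frac{96\,LV\log p}{N},\qquad
\lambda_2^2\ge\frac{128\,\sigma^2V\log p}{N}.
\]
Parseval's identity for row $i$ of $\cA$ gives
$1+\norm{\bs_i}_2^2\le\mu_{\max}$, so
$B\le2LV\mu_{\max}\le L\kappa\sigma^2$ by \eqref{eq:tails}. The factor is
therefore at most $4+9L^2\kappa\le11L^2\kappa$. Now \eqref{eq:tails} and
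\eqref{eq:bias} yield
\[
\norm{v}_2^2\le\frac{16\sqrt{s_i}\,\lambda_2}{\alpha}\norm{v}_2
+88\,L^3\kappa^2\norm{u}_2^2 .
\]
The vectors $v$ and $u$ have disjoint supports, so
$\norm{\hb_i-\bs_i}_2^2=\norm{v}_2^2+\norm{u}_2^2$. Summing over $i$ and
applying Cauchy--Schwarz, we find that $\Delta=\norm{\hb-\bs}_2$
satisfies
\[
\Delta^2\le\frac{16\sqrt s\,\lambda_2}{\alpha}\,\Delta
+89\,L^3\kappa^2\,\norm{\bs_{(\hr,\infty)}}_2^2 .
\]
For $y,z\ge0$, the inequality $\Delta^2\le y\Delta+z^2$ implies
$\Delta\le y+z$. This proves the theorem.
\end{proof}

\end{document}
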